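# The Minimax Rate for Dimension Reduction along a Principal Component of Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal square response forward regression (PSRFR) was reported to work best when the predictors have dissimilar variances. For Gaussian predictors and a single index, PSRFR can be Fisher consistent only if the index is an eigenvector of the covariance matrix. This paper determines how much any method can gain from that condition.

The data are $n$ labeled and $N\ge\max(n,C_0p)$ unlabeled observations in dimension $p$, and $\lambda_1$ is the eigenvalue of the index. Consider any spectrum and any fixed, known, nonconstant link that is Lipschitz in Hellinger distance. The minimax rate for the squared sine of the error is
$$\Psi(n)=\sum_{j\ge2}\Big\{n+N\frac{(\lambda_j-\lambda_1)^2}{\lambda_1\lambda_j}\Big\}^{-1},$$
provided that $n\gg\log^5N$ and $\Psi(n)\ll\log^{-4}N$. For evenly spaced eigenvalues in $[1,2]$ and $N\le p^2$, the rate is $p/\sqrt{nN}$. It can vanish when neither sample alone permits consistent estimation.

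The same function governs computation. Suppose the link has generative exponent $s\ge3$ and $n$ exceeds a power of $\log N$. The rate is attained in polynomial time when $\Psi(n^{2/s})$ is polylogarithmically small, and low-degree tests fail when it is polylogarithmically large.

## 1 Introduction

Regression with many predictors becomes manageable when the response depends on only a few of their linear combinations. Sufficient dimension reduction (SDR) looks for these combinations without a parametric model for the link (Li, 1991; Cook, 1998). In the single-index case, the target is a unit vector $\beta\in\mathbb R^p$ such that
$$Y\perp\!\!\!\perp X\mid\beta^\top X. \tag{1}$$
The accuracy of a unit vector $\hat\beta$ is measured by the trace correlation $R=(\hat\beta^\top\beta)^2$.

Li, Wang, Gao and Ng (2024) proposed PSRFR, which uses the leading eigenvectors of $\Sigma^{-1}\mathrm E(Y^2XX^\top)\Sigma^{-1}$, where $\Sigma=\mathrm{Var}(X)$. They observed large gains when the variances are dissimilar. In all their simulations, eigenvectors of $\Sigma$ span the central subspace. Lemma 1 below shows that this feature is needed. It also gives the data two sources of information about $\beta$, namely the responses and the covariance matrix. We ask how accurately the two together determine $\beta$.

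Earlier work on this question is partly statistical and partly computational.

On the statistical side, the eigenvector condition defines a one-dimensional predictor envelope. Cook, Helland and Su (2013) derived the resulting efficiency gain for linear regression with fixed $p$, and the terms of $\Psi$ have the form of their asymptotic variances. Without responses, Wahl (2022) proved nonasymptotic lower bounds for principal component analysis (PCA) in terms of relative eigenvalue gaps. For symmetric two-component Gaussian mixtures, Țifrea et al. (2023) showed that combining labeled and unlabeled data cannot beat the better of the two separate rates.

On the computational side, Damian et al. (2024) identified the threshold $n\asymp p^{s/2}$ for $\Sigma=I$ and generative exponent $s\ge2$. Joshi et al. (2025) extended that theory to spherical predictors. Mousavi-Hosseini et al. (2023) and Wang (2026) showed that a covariance spike correlated with the index can remove the dependence on the exponent of the link. Their gains come from one separated eigenvalue.

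This paper treats arbitrary spectra, with no eigenvalue gap and no bound on the condition number. It includes the regime in which $n<p$ and every sample eigenvector is nearly orthogonal to $\beta$. We prove a lower bound for all estimators and construct an estimator that matches it within a constant, under the logarithmic conditions in the abstract. We also show that, for $s\ge3$, low-degree tests need the additional condition under which our estimator runs in polynomial time, up to logarithms.

Section 2 presents the estimator and the theorems. Section 3 evaluates them on specific spectra, and Section 4 concludes. The proofs are in the Appendix.

## 2 Proposed Methodology

The positive constants $c$ and $C$ may change from line to line. They are absolute, except that they may depend on $s$ in the proof of Theorem 2. The constant $C_0$ is absolute and sufficiently large.

### 2.1 The Window Estimator

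We begin with the population target of PSRFR.

**Lemma 1.** *Let $X\sim\mathrm N(0,\Sigma)$ with $\Sigma$ positive definite, let (1) hold, and let $0<\mathrm EY^4<\infty$. With $Z=\beta^\top X/(\beta^\top\Sigma\beta)^{1/2}$,*
$$\Sigma^{-1}\mathrm E(Y^2XX^\top)\Sigma^{-1}=\mathrm E(Y^2)\,\Sigma^{-1}+\frac{\mathrm E\{Y^2(Z^2-1)\}}{\beta^\top\Sigma\beta}\,\beta\beta^\top. \tag{2}$$
*Hence $\beta$ is an eigenvector of this matrix if and only if it is an eigenvector of $\Sigma$.*

See Appendix A.1 for the proof.

**Remark 1.** Take $p=2$, unit variances, correlation $1/2$ and $Y=X_1$. The matrix (2) has diagonal entries $10/3$ and $4/3$, so Assumption 2 of Li et al. (2024) holds. Its off-diagonal entry is $-2/3$, so $\beta=e_1$ is not an eigenvector. Their Theorem 1 therefore needs the eigenvector condition, which we now impose.

**Assumption 1.** $X\sim\mathrm N(0,U\Lambda U^\top)$ and $\beta=Ue_1$, where $p\ge2$, $U$ is an unknown orthogonal matrix and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ is positive definite. Given $X$, the response has law $K(\cdot\mid Z)$, where $Z=\beta^\top X/\sqrt{\lambda_1}$. We observe $n$ independent copies of $(X,Y)$ and $N\ge\max(n,C_0p)$ further independent copies of $X$.

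We call $K$ the link. The eigenvalue $\lambda_1$ may lie anywhere in the spectrum. Define
$$\Delta_j=\frac{(\lambda_j-\lambda_1)^2}{\lambda_1\lambda_j},\qquad \Psi(x)=\sum_{j=2}^p\frac1{x+N\Delta_j},$$
and number the eigenvalues so that $0=\Delta_1\le\Delta_2\le\dots\le\Delta_p$. For $M\ge1$,
$$\Psi(x)/M\le\Psi(Mx)\le\Psi(x). \tag{3}$$

Let $S=\sum_i\mu_iv_iv_i^\top$ be the second-moment matrix of the unlabeled sample, with $\mu_1\ge\dots\ge\mu_p$. The next lemma confines $\beta$ to a narrow window of its spectrum.

**Lemma 2.** *Under Assumption 1, let $C_0\log N\le x\le N/10^4$, $\Psi(x)\le1/C_0$, $h=\sqrt{x/N}$ and $M\ge1$. With probability at least $1-C/x-1/M$, there is $\theta\in[1/2,3/2]$ such that*
$$\#\{i:|\mu_i/\lambda_1-\theta|\le10h\}\le1+Cx\Psi(x),\qquad \sum_{i:\,|\mu_i/\lambda_1-\theta|>h}(v_i^\top\beta)^2\le CM\Psi(x).$$

The proof is in Appendix A.3. With $x$ of order $n$, restricting to this window gives a squared bias and a variance that are both $O(\Psi(n))$. The responses locate the window through the following moment condition.

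**Assumption 2.** For a known function $T$, integer $s\ge1$ and number $\tau\in(0,1]$,
$$\mathrm ET(Y)^4\le1,\qquad \mathrm E\{T(Y)Z^j\}=0\quad(0\le j<s),\qquad \tau_0:=\mathrm E\{T(Y)Z^s\}\ge\tau.$$

If $\mathrm EY^8<\infty$ and the rank-one term in (2) is nonzero, a multiple of $Y^2-\mathrm EY^2$ serves as $T$, with $s\le2$.

More generally, let $h_j$ be the orthonormal Hermite polynomials and let $\zeta_j(Y)=\mathrm E\{h_j(Z)\mid Y\}$. The *generative exponent* of Damian et al. (2024) is the least $s\ge1$ with $\zeta_s\not\equiv0$. It is finite unless $Y$ is independent of $Z$. A centered multiple of $\mathrm{sign}\,\zeta_s(Y)$ satisfies Assumption 2 with this $s$.

Write $W=S^{-1/2}X$. For an index set $I$, let $P_I$ be the projection onto $\mathrm{span}\{v_i:i\in I\}$ and let $W_I=P_IW$. A *window* is a set of $\min(m,p)$ consecutive indices.

**Algorithm 1** (window size $m$). Split the labeled sample into three nearly equal parts.

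1. Divide the first part into $J=\lceil\log N\rceil$ batches and pair the observations in each batch. Let $W'$ denote the partner of $W$. For each window $I$, draw a uniform unit vector $u$ in the range of $P_I$. For each batch in turn, replace $u$ by the normalized average over pairs of
$$T(Y)\,(u^\top W_I)^e\,\big(\|W_I\|^2-\|W_I'\|^2\big)^{(s-1-e)/2}\,W_I .$$
Take $e=0$ if $s=1$, and $e=1$ if $s$ is even. For odd $s\ge3$, take $e=0$ in the first batch and $e=2$ afterwards. The final vectors form the candidate set $\mathcal U$.

2. On the second part, estimate $\mathrm E\{T(Y)(u^\top W)^s\}$ for each $u\in\mathcal U$ by the median of $\lceil8\log(N|\mathcal U|)\rceil$ block means. Let $\hat u$ maximize the absolute value of the estimate.

3. Let $\hat\theta$ be a median of the distribution with mass $(v_i^\top\hat u)^2$ at $\mu_i$. Put $h=\tau\sqrt{n/N}/100$ and $\hat I=\{i:|\mu_i/\hat\theta-1|\le5h\}$.

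4. Let $\hat\beta$ be the normalized average of $T(Y)(\hat u^\top W)^{s-1}P_{\hat I}X$ over the third part.

The algorithm runs in polynomial time and does not use $\Lambda$. Step 1 adapts the partial trace and power iteration of Damian et al. (2024). The *exhaustive version* replaces Step 1 by taking for $\mathcal U$ a $0.01$-net of the unit sphere of each window, with at most $300^m$ points per window.

### 2.2 Asymptotic Properties

The lower bound requires that one response carry a limited amount of information.

**Assumption 3.** For some $\kappa>0$ and all $z,z'$, we have $H^2\{K(\cdot\mid z),K(\cdot\mid z')\}\le\kappa(z-z')^2$. Here $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

For $Y=f(Z)+\sigma\varepsilon$, with $f$ being $1$-Lipschitz and $\varepsilon$ independent standard normal, this holds with $\kappa=1/(4\sigma^2)$.

**Theorem 1.** *Under Assumptions 1 and 3, every estimator, even one that knows $\Lambda$ and $K$, satisfies*
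$$\sup_U\Pr\Big[1-R\ge\frac c{1+\kappa}\min\{1,\Psi(\kappa n)\}\Big]\ge\frac18 .$$

Appendix A.2 gives the proof. In the next theorem $N\to\infty$ and $s$ is fixed, while $n,p,\Lambda,K,T$ and $\tau$ may vary with $N$.

**Theorem 2.** *Under Assumptions 1 and 2, run either*

*(a) Algorithm 1 with $m=\lfloor(n\tau^2/\log^4N)^{2/\max(s,2)}\rfloor$, or*

*(b) its exhaustive version with $m=\lfloor n\tau^2/\log^4N\rfloor$.*

*If $m/\log N\to\infty$ and $\Psi(m)\to0$, then $1-R=O_P\{\Psi(n\tau^2)\}$ uniformly in $U$.*

Appendix A.4 gives the proof. By (3), the two theorems have the following consequence.

**Corollary 1.** *Under Assumption 1, fix a known link that satisfies Assumption 3 and makes $Y$ dependent on $Z$. Suppose that $n/\log^5N\to\infty$ and $\Psi(n)\log^4N\to0$. Then $1-R=O_P\{\Psi(n)\}$ is attainable uniformly in $U$, and $1-R=o_P\{\Psi(n)\}$ is not. If the generative exponent is at most two, the rate is attained in polynomial time.*

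For $s\ge3$, part (a) of Theorem 2 asks for more data than part (b). We examine this gap by the low-degree method (Hopkins, 2018).

Let $\mathbb P_1$ be the law of the data when $U$ is Haar distributed. Under $\mathbb P_0$, the predictors and the responses keep their respective laws but are independent of each other. Let $\mathcal F_D$ consist of the functions in $L^2(\mathbb P_0)\cap L^1(\mathbb P_1)$ that are polynomials of degree at most $D$ in the labeled predictors. Their coefficients may be arbitrary measurable functions of the responses and the unlabeled sample. Thus response transformations and the eigendecomposition of $S$ cost no degree.

**Theorem 3.** *Under Assumption 1, let the link have generative exponent $s\ge3$. Suppose that $D\ge1$ and $x\in[1,n]$ satisfy*
$$\Psi(x)\ge C\log p,\qquad \delta:=n^{1/s}\sqrt{D(D+\log N)/x}\le c .$$
*Then every $f\in\mathcal F_D$ satisfies $|\mathrm E_1f-\mathrm E_0f|\le C\delta\sqrt{\mathrm{Var}_0f}$.*

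Appendix A.5 gives the proof.

**Remark 2.** Under the conditions of Theorem 2, Step 2 also tests $\mathbb P_0$ against $\mathbb P_1$. By the bounds in Appendix A.4, its maximum is $o_P(\tau)$ under $\mathbb P_0$, where all the estimated means vanish, and exceeds $0.9^s\tau$ with probability tending to one under $\mathbb P_1$. So for a fixed link, polylogarithmic $D$ and $n$ above a power of $\log N$, Theorems 2(a) and 3 meet at $\Psi(n^{2/s})\approx1$, up to logarithmic factors. Theorem 3 concerns the class $\mathcal F_D$. It is not a hardness proof for all polynomial-time algorithms.

## 3 Examples

The rates below are subject to the conditions of Corollary 1, or of Theorem 2 in Section 3.3.

### 3.1 Fully labeled samples

A fully labeled sample corresponds to $N\asymp n$, because one may discard half of the responses for an upper bound and add unlabeled points for a lower bound. Then
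$$\Psi(n)\asymp\frac1n\sum_{j\ge2}\min\Big(\frac{\lambda_j}{\lambda_1},\frac{\lambda_1}{\lambda_j}\Big).$$
With a fixed link and a bounded condition number, no method improves on the order $p/n$. For the spectrum $\lambda_j=j$, which Li et al. (2024) simulate with $p=10$, the optimal rate is $(\log p)/n$.

### 3.2 Evenly spaced eigenvalues

Let the eigenvalues be $1+i/p$ for $1\le i\le p$, with $\lambda_1$ any one of them. Then $\Delta_j\asymp(j/p)^2$ for $j\ge2$. Splitting the sum at $j=p\sqrt{x/N}$ gives, for $x\le N$,
$$\Psi(x)\asymp\min\Big\{\frac p{\sqrt{xN}},\frac{p^2}N\Big\}. \tag{4}$$

Take $n=p^{3/4}$ and $N=p^{7/4}$. By Theorem 1, the labeled data do not permit consistent estimation, even with $C_0p$ unlabeled points added. By the same theorem with a constant link, neither do the unlabeled data. Together they give the rate $p^{-1/4}$. This differs from the mixture model of Țifrea et al. (2023), where no such gain is possible.

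More generally, let $n=p^a$ and $N=p^b$ with $0<a\le b$ and $1<b<2$. For a link as in Corollary 1 with generative exponent $s\ge3$, there are three regimes.

| Range | Conclusion |
|---|---|
| $a+b\le2$ | No estimator is consistent. |
| $a+b>2>2a/s+b$ | The minimax rate is $p^{1-(a+b)/2}$, but tests of degree $p^{\epsilon}$ fail for some $\epsilon>0$. |
| $2a/s+b>2$ | That rate is attained in polynomial time. |

For the second row, apply Theorem 3 with $x=p^{a'}$, where $2a/s<a'<\min(a,2-b)$. When $N=n$, the boundary between the last two rows is $n=p^{2s/(s+2)}$, in place of the isotropic $p^{s/2}$.

### 3.3 Effect of the noise level

Let $Y=|Z|+\sigma\varepsilon$ with $\sigma\ge1$, and let $N=n$. With $T$ proportional to $Y-\mathrm EY$, we have $s=2$ and $\tau^2\asymp\kappa\asymp\sigma^{-2}$. The minimax rate is therefore $\Psi(n/\sigma^2)$.

For equal variances this is of order $\sigma^2p/n$. For evenly spaced variances, (4) gives $\min(\sigma,p)\,p/n$. The error then grows with the standard deviation of the noise rather than its variance.

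## 4 Concluding Remarks

For Gaussian single-index models, PSRFR requires the central direction to be a principal component. Under that condition and our other assumptions, one function of the spectrum describes the possible gain. The minimax rate is $\Psi(n)$, and $\Psi(n^{2/s})$ locates the low-degree threshold up to logarithms.

Several indices, non-Gaussian elliptical predictors and adaptation to an unknown link are not covered here.

## A Appendix

From Appendix A.2 on, we rescale so that $\lambda_1=1$. We use five standard facts.

- **(F1)** For standard normal $g$ and real symmetric $B$, $|g^\top Bg-\mathrm{tr}B|\le C(\sqrt t\|B\|_F+t\|B\|)$ with probability at least $1-2e^{-t}$ (the Hanson–Wright inequality).
- **(F2)** With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times q$ standard Gaussian matrix lie between $\sqrt N-\sqrt q-t$ and $\sqrt N+\sqrt q+t$.
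- **(F3)** A polynomial $f$ of degree at most $t$ in Gaussian variables satisfies $\|f\|_q\le(q-1)^{t/2}\|f\|_2$ for $q\ge2$ (hypercontractivity).
- **(F4)** The Hilbert transform of $f\in L^1(\mathbb R)$ exceeds $y$ in modulus on a set of measure at most $C\|f\|_1/y$ (Kolmogorov's inequality).
- **(F5)** For $n$ independent observations of a variable with variance $v$, the median of $k\le n$ block means has error at most $C\sqrt{kv/n}$ with probability at least $1-e^{-k/8}$.

### A.1 Proof of Lemma 1

Write $X=aZ+\xi$ with $a=\Sigma\beta/(\beta^\top\Sigma\beta)^{1/2}$. The vector $\xi$ is centered, is independent of $(Z,Y)$, and has covariance $\Sigma-aa^\top$. Hence
$$\mathrm E(Y^2XX^\top)=\mathrm E(Y^2)\Sigma+\mathrm E\{Y^2(Z^2-1)\}aa^\top,$$
which gives (2). Applying (2) to $\beta$ proves the last assertion. ∎

### A.2 Proof of Theorem 1

We use Assouad's method with a product of plane rotations, ordered by the size of $\Delta_j$. For a small absolute constant $c_1$ and $j\ge2$, put
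$$\epsilon_j^2=\frac{c_1}{(1+\kappa)\max\{1,\Psi(\kappa n)\}}\cdot\frac1{\kappa n+N\Delta_j},\qquad V=\sum_{j\ge2}\epsilon_j^2=\frac{c_1\min\{1,\Psi(\kappa n)\}}{1+\kappa}.$$
Let $O_j(\varphi)$ rotate $e_1$ toward $e_j$ by the angle $\varphi$. For a sign vector $\omega$, set
$$U_\omega=O_p(\omega_p\epsilon_p)\cdots O_2(\omega_2\epsilon_2),\qquad\beta_\omega=U_\omega e_1.$$
The first coordinate of $\beta_\omega$ is at least $1-V/2$. Its $j$th coordinate is $\omega_j\sin\epsilon_j\prod_{2\le l<j}\cos\epsilon_l$, which has modulus at least $\epsilon_j/2$.

Suppose that $\omega$ and $\omega'$ differ only at $j$. Then $O=U_\omega^\top U_{\omega'}$ satisfies
$$O-I=\sin\varphi\,(e_jv^\top-ve_j^\top)+(\cos\varphi-1)(vv^\top+e_je_j^\top), \tag{5}$$
where $|\varphi|=2\epsilon_j$ and $v=O_2^\top\cdots O_{j-1}^\top e_1$. The unit vector $v$ is supported on the coordinates below $j$, and $|v_l|\le\epsilon_l$ for $l\ge2$. Hence $\sum_lv_l^2\Delta_l\le p/N\le1$.

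Put $\Delta_{ab}=\lambda_a/\lambda_b+\lambda_b/\lambda_a-2=4\sinh^2\{\tfrac12\log(\lambda_a/\lambda_b)\}$. Since $\sinh(y+y')\le2\sinh y\cosh y'$ for $0\le y'\le y$,
$$\Delta_{ab}\le\Delta_j(4+\Delta_a)\qquad(a,b\le j).$$
By this and (5), the sum of the two Kullback–Leibler divergences between the laws of one predictor is
$$\tfrac12\sum_{a,b}O_{ab}^2\Delta_{ab}\le C\epsilon_j^2\Delta_j\Big(4+\sum_lv_l^2\Delta_l\Big)\le C\epsilon_j^2\Delta_j .$$

The vector $(I-O)e_1$ has norm at most $2\epsilon_j$ and is supported on $l\le j$, where $\lambda_l\le2+\Delta_j$. Therefore
$$\mathrm E_\omega\{X^\top(\beta_\omega-\beta_{\omega'})\}^2\le4\epsilon_j^2(2+\Delta_j).$$
The quantity $H^2$ is subadditive over products and is bounded by the Kullback–Leibler divergence. By the triangle inequality and Assumption 3, the two laws of the whole data set satisfy
$$H^2\le C\epsilon_j^2\{N\Delta_j+\kappa n(2+\Delta_j)\}\le Cc_1 .$$
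For small $c_1$, their total variation distance is at most $1/2$.

Choose the sign of $\hat\beta$ so that $\hat\beta_1\ge0$. Let $\hat\omega_j$ be the sign of $\hat\beta_j$ and put $L=\sum_j\epsilon_j^2\mathbf 1\{\hat\omega_j\ne\omega_j\}$. For uniform $\omega$, each sign is wrong with probability at least $1/4$. Thus $\mathrm EL\ge V/4$, and $L\le V$ gives $\Pr(L\ge V/8)\ge1/8$. Finally,
$$1-R=\tfrac14\|\hat\beta+\beta_\omega\|^2\|\hat\beta-\beta_\omega\|^2\ge cL. \qquad∎$$

### A.3 Sample eigenvectors and proof of Lemma 2

The spreading of eigenvectors over a spectral window was proved for deformed Gaussian Wigner matrices with a regular spectrum by von Soosten and Warzel (2019). We need Wishart matrices with an arbitrary spectrum. We use the Schur complement method, and the choice of spectral scale in Lemma 4 follows an idea in Bloemendal et al. (2016).

Let $A$ have $q\le N$ columns $\sqrt{\lambda_j/N}\,g_j$, where the $g_j\sim\mathrm N(0,I_N)$ are independent. Let $\mu_i$ be the eigenvalues of $A^\top A$. For $z=\theta+\mathrm i\eta$ with $\theta\in[1/4,4]$ and $0<\eta\le2$, put
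$$G=(A^\top A-z)^{-1},\qquad B=z(z-AA^\top)^{-1},\qquad b=\frac{\mathrm{tr}B}N,\qquad b_j=\frac{g_j^\top B_jg_j}N,$$
where $B_j$ is $B$ with column $j$ deleted from $A$. The Schur complement formula and the spectral theorem give
$$G_{jj}=\frac1{\lambda_jb_j-z},\qquad b=1+\frac1N\sum_i\frac{\mu_i}{z-\mu_i}=1-\frac qN-\frac zN\mathrm{tr}\,G. \tag{6}$$
Define
$$\gamma=-\mathrm{Im}\,b=\frac\eta N\sum_i\frac{\mu_i}{|z-\mu_i|^2},\qquad\Gamma=\eta+\gamma,\qquad\Phi=N\eta\Gamma.$$

**Lemma 3.** *Fix $j$, $z$ and $t\ge1$. With probability at least $1-4e^{-t}$, the inequality $\Phi\ge t$ implies $|b_j-b|\le C\Gamma\sqrt{t/\Phi}$.*

*Proof.* The Sherman–Morrison formula gives $|\mathrm{tr}B_j-\mathrm{tr}B|\le|z|/\eta$. For $\mu\ge0$,
$$|z|^2/|z-\mu|^2\le C(1+\mu/|z-\mu|^2). \tag{7}$$
Hence $\|B_j\|_F^2\le C(N+|\mathrm{Im\,tr}B_j|/\eta)\le C(\Phi+1)/\eta^2$. Also $\|B_j\|\le C/\eta$. Apply (F1), given $B_j$, to its real and imaginary parts. This gives $|b_j-b|\le C\{\sqrt{t(\Phi+1)}+t\}/(N\eta)$, and the claim follows. ∎

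**Proof of Lemma 2.** We may take $U=I$. Apply the notation above to the columns $2,\dots,p$ only, with $\eta=h$.

*Choice of $\theta$.* For $\theta\le3/2$, the eigenvalues above $3$ contribute at most $2p/N$ to $|b-1|$. The contribution of the others to $\mathrm{Re}\,b-1$, as a function of $\theta$, is the Hilbert transform of a sum of Poisson kernels with total integral at most $Cp/N$.

By (F4), both $[1/2,3/4]$ and $[5/4,3/2]$ contain a point where $|\mathrm{Re}\,b-1|<1/4$. So $\mathrm{Re}\,b=\theta$ somewhere between them. Since $|\partial_\theta b|\le C/h^2$, a fixed grid of mesh $N^{-2}$ in $[1/2,3/2]$ contains a point with
$$|\mathrm{Re}\,b-\theta|\le h/100. \tag{8}$$
Take the first such point. It does not depend on $g_1$.

*Counting eigenvalues.* We have $\Phi\ge Nh^2=x\ge C_0\log N$. Apply Lemma 3 with $t=4\log N$ to all columns and grid points. With probability at least $1-4/N$, it gives $|b_j-b|\le C\Gamma/\sqrt{C_0}$ throughout. We work on this event.

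The imaginary part of $b-z/\lambda_j$ has modulus $\gamma+h/\lambda_j$. By (8), its real part has modulus at least $|1-1/\lambda_j|/2-h/100$. Treating $\lambda_j\le2$ and $\lambda_j>2$ separately gives
$$|b-z/\lambda_j|\ge c(\Gamma+|1-1/\lambda_j|).$$
For large $C_0$ the same holds with $b_j$ in place of $b$. Since $\Delta_j\ge1/2$ when $\lambda_j\le1/2$,
$$|\lambda_jb_j-z|^2/\lambda_j\ge c(\lambda_jh^2+\Delta_j)\ge c(h^2+\Delta_j).$$
Moreover $\mathrm{Im}(z\bar b_j)=h\,\mathrm{Re}\,b_j-\theta\,\mathrm{Im}\,b_j\le C\Gamma$. By (6),
$$\gamma=\frac1N\sum_{j\ge2}\frac{\lambda_j\mathrm{Im}(z\bar b_j)}{|\lambda_jb_j-z|^2}\le C(h+\gamma)\Psi(x).$$
As $\Psi(x)\le1/C_0$, we obtain $\gamma/h\le C\Psi(x)$.

Each eigenvalue of $A^\top A$ within $10h$ of $\theta$ contributes at least $c/x$ to $\gamma/h$. There are therefore at most $Cx\Psi(x)$ of them. By interlacing, $S$ has at most one more.

*Mass outside the window.* Put $b_1=g_1^\top Bg_1/N$ and $Q=-\mathrm{Im}\,b_1/h\ge0$, and condition on the other columns. Then $\mathrm EQ=\gamma/h\le C\Psi(x)$. By (7), $\mathrm E|b_1-b|^2=2\|B\|_F^2/N^2\le C/N$. Outside an event of probability $C/x+1/M$, we therefore have
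$$|\mathrm{Re}\,b_1-\theta|\le h/2,\qquad Q\le CM\Psi(x).$$

Let $\nu$ be the spectral measure of $S$ at $\beta=e_1$. The Schur complement formula gives $\int(\mu-z)^{-1}d\nu=(b_1-z)^{-1}$. Taking imaginary parts gives $\int|\mu-z|^{-2}d\nu=(1+Q)|b_1-z|^{-2}$. Consequently,
$$\int\frac{|\mu-b_1|^2}{|\mu-z|^2}\,d\nu=\int\Big|1-\frac{b_1-z}{\mu-z}\Big|^2d\nu=Q.$$
The integrand is at least $1/8$ when $|\mu-\theta|>h$, so that set has mass at most $8Q$. ∎

Theorem 3 uses a converse to Lemma 2.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $A$ have columns $1,\dots,r$, where $N\ge C_0r$ and $N\Delta_r\le c_0r$. For $t\ge1$, with probability at least $1-Ce^{-t}$, every unit eigenvector $u$ of $A^\top A$ satisfies $u_1^2\le C(t+\log N)/r$.*

*Proof.* Put $L=C_1(t+4\log N)$ with $C_1$ a large absolute constant. We may assume $L\le r$. All the $\lambda_j$ are close to one, so (F2) lets us assume that all $\mu_i\in[1/2,2]$.

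Consider the grid $\theta\in N^{-1}\mathbb Z\cap[1/4,4]$, $\eta\in\{2^k/N:k\ge0\}\cap(0,2]$. By Lemma 3 and a union bound, we may assume that $\max_j|b_j-b|\le\Gamma/8$ at every grid point with $\Phi\ge L$.

At such a point put $w_j=b-z/\lambda_j$. Since $-\mathrm{Im}\,w_j\in[\Gamma/2,2\Gamma]$, (6) gives $\mathrm{Im}\,G_{jj}\asymp\Gamma/|w_j|^2$. On the other hand,
$$\sum_j\mathrm{Im}\,G_{jj}=\sum_i\frac\eta{|z-\mu_i|^2}\le2N\Gamma.$$
Hence some $j$ has $|w_j|\ge c\sqrt{r/N}$. Since $|w_j-w_1|\le C\sqrt{c_0r/N}$, a small $c_0$ gives $|w_1|\ge c\sqrt{r/N}$. Using also $\Gamma\le2|w_1|$, we obtain
$$\eta\,\mathrm{Im}\,G_{11}\le C\min\{\Phi/r,\ \eta\sqrt{N/r}\}. \tag{9}$$

Choose a grid value $\theta$ within $1/N$ of the eigenvalue of $u$. Then $u_1^2\le2\eta\,\mathrm{Im}\,G_{11}$ for every grid value $\eta$. Take the least such $\eta$ with $\Phi\ge L$, which exists because $\Phi\ge N\eta^2$.

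If $\eta=1/N$, the second bound in (9) is at most $C/r$. Otherwise $\Phi\le4L$, because doubling $\eta$ at most quadruples $\Phi$, and the first bound applies. ∎

### A.4 Proof of Theorem 2

By (F2), $\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|\le10^{-5}$ with probability tending to one. Condition on such an unlabeled sample. Then $\|\mathrm{Var}(W)\|\le2$ and $W=aZ+\xi$, where $a=S^{-1/2}\beta$ and $\xi$ is independent of $(Z,Y)$. Since $(\mu^{-1/2}-1)^2\le\mu+\mu^{-1}-2$,
$$\|a-\beta\|^2\le\beta^\top S\beta+\beta^\top S^{-1}\beta-2\le10^{-4}.$$
Let $q$ be a polynomial of degree at most $s$, with homogeneous part $q_s$ of degree $s$. Expanding in powers of $Z$ and using Assumption 2 gives
$$\mathrm E\{T(Y)q(W)\}=\tau_0\,q_s(a). \tag{10}$$

**Step 1.** Apply Lemma 2 with $x=m$ and $M=\Psi(m)^{-1/2}$. With probability tending to one, some window $I$ satisfies $\|P_I\beta-\beta\|\le0.01$, and hence $\|P_Ia\|\ge0.98$. We claim that, with probability tending to one, some candidate has $|u^\top a|\ge0.97$. This is immediate for the exhaustive version.

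For version (a), put $\bar a=P_Ia/\|P_Ia\|$ and $\alpha=u^\top\bar a$. By (10), a batch average divided by $\tau_0\|P_Ia\|^s$ equals $\alpha^e\bar a+\varepsilon$, where $\varepsilon$ is centered given the earlier batches.

By (F3), $\|W_I\|^2-\|W_I'\|^2$ has $L^k$ norm $O(\sqrt m)$ for each fixed $k$. For every unit vector $w$, Hölder's inequality therefore gives
$$\mathrm E(w^\top\varepsilon)^2\le Cm^{(s-1-e)/2}J/(n\tau^2).$$
For $s=1$ this yields $\mathrm E\|\varepsilon\|^2\to0$, which proves the claim.

For $s\ge2$ the bound is at most $Cm^{-(1+e)/2}/\log^3N$. Put $\delta=C/\sqrt{\log N}$. By Markov's inequality, with probability at least $1-2J/\log^2N$, all batches satisfy
$$|\bar a^\top\varepsilon|\le\delta m^{-(1+e)/4},\qquad\|\varepsilon\|\le\delta m^{(1-e)/4}. \tag{11}$$

For even $s$, the random start has $|\alpha|\ge2\delta m^{-1/2}$ with probability $1-O(\delta)$. For odd $s$, the first batch gives $|\alpha|\ge(1-\delta)/(1+\delta m^{1/4})\ge m^{-1/4}/2$.

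While the respective lower bound holds, (11) shows that the angle between the next iterate and the line of $\bar a$ has tangent at most $4\delta/|\alpha|$. The new value $\alpha'$ therefore satisfies
$$|\alpha'|\ge(1+16\delta^2/\alpha^2)^{-1/2}\ge\min(3|\alpha|,1/2).$$
Thus the lower bound persists, and $|\alpha|\ge1/2$ before the last batch. After it, $|\alpha|\ge1-O(\delta^2)$, which proves the claim.

**Step 2.** By (10), the estimated means are $\tau_0(u^\top a)^s$, and the variances are bounded. In both versions the number of blocks is $O(m)=o(n\tau^2)$. By (F5), all errors are $o(\tau)$ with probability at least $1-1/N$. Hence $|\hat u^\top a|\ge0.96$ and $|\hat u^\top\beta|\ge0.95$.

**Step 3.** Apply Lemma 2 with $x=n\tau^2/10^4$ and a fixed $M$. Its conditions hold because $x\ge m$ eventually, and its $h$ is that of the algorithm.

The projection of $\hat u$ onto the eigenvectors with $|\mu_i-\theta|\le h$ has norm at least $0.95-o(1)$. These eigenvalues carry more than half of the mass, so $|\hat\theta-\theta|\le h$. It follows that
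$$\{i:|\mu_i-\theta|\le h\}\subseteq\hat I\subseteq\{i:|\mu_i-\theta|\le10h\}.$$
Therefore $|\hat I|-1\le Cx\Psi(x)$ and $\sin^2\angle(P_{\hat I}\beta,\beta)\le CM\Psi(x)$.

**Step 4.** By (10), the final average has conditional mean $\tau_0(\hat u^\top a)^{s-1}P_{\hat I}\beta$, whose norm is at least $c\tau$. Its variance in each unit direction is at most $C/n$, because $P_{\hat I}X=S^{1/2}P_{\hat I}W$ and $\mu_i\le2$ on $\hat I$.

The error parallel to the mean is $O_P(n^{-1/2})=o_P(\tau)$. The orthogonal error lies in a space of dimension $|\hat I|-1$, so its second moment is at most $Cx\Psi(x)/n\le C\tau^2\Psi(x)$. Hence $\sin^2\angle(\hat\beta,P_{\hat I}\beta)=O_P\{\Psi(x)\}$.

Since $M$ is arbitrary, Step 3 and (3) complete the proof. ∎

### A.5 Proof of Theorem 3

Let $\mathbf X$ be the $n\times p$ matrix of labeled predictors and put $\mathbf z=\mathbf X\beta$. Let $\beta'$ be a conditionally independent copy of $\beta$ given all $N'=N+n$ predictors. Put $\mathbf z'=\mathbf X\beta'$, and let $\rho$ be the cosine of the angle between $\mathbf z$ and $\mathbf z'$.

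**Step 1: the overlap.** We show that, for integers $\ell\ge1$,
$$\|\rho\|_{2\ell}\le C\sqrt{\ell(\ell+\log N)/x}. \tag{12}$$

There is an index $r>x$ with $N\Delta_r\le c_0r/2$. Otherwise $\Psi(x)\le1+(2/c_0)\log p$, contrary to the hypothesis. Lemma 4 therefore applies with $N'$ rows and $r$ columns.

Write the matrix of all predictors as $\mathbb X=(g_1,\dots,g_p)\Lambda^{1/2}U^\top$ and put $\mathbf H=\sum_{j\le r}\lambda_jg_jg_j^\top$. Since $U$ is Haar distributed, the law of $\mathbb X$ given the $g_j$ depends only on $\mathbf H+\sum_{j>r}\lambda_jg_jg_j^\top$. Hence $\mathbb X$ and $g_1$ are conditionally independent given $\mathbf H$.

We have $\mathbf z=Pg_1$, where $P$ selects the labeled rows. With $w=\mathbf z/\|\mathbf z\|$, Jensen's inequality gives
$$\mathrm E\rho^{2\ell}=\mathrm E\|\mathrm E(w^{\otimes2\ell}\mid\mathbb X)\|^2\le\mathrm E\|\mathrm E(w^{\otimes2\ell}\mid\mathbf H)\|^2=\mathrm E(w^\top\tilde w)^{2\ell},$$
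where $\tilde w$ is a conditionally independent copy of $w$ given $\mathbf H$.

Write the matrix with columns $\sqrt{\lambda_j}g_j$, $j\le r$, as $\sum_i\sqrt{N'\mu_i}\,\xi_iu_i^\top$, with $(\mu_i,u_i)$ determined by its Gram matrix. By rotation invariance, the frame $\Xi=(\xi_1,\dots,\xi_r)$ is uniform and independent of the $(\mu_i,u_i)$. Changing the signs of the $\xi_i$ preserves both their law and $\mathbf H$.

So, given $\mathbf H$, the components of $g_1$ along the eigenvectors of $\mathbf H$ have independent uniform signs, independent of their squares $N'\mu_iu_{i1}^2$. By Hoeffding's inequality, with probability at least $1-2e^{-t}$,
$$(\mathbf z^\top\tilde w)^2\le2t\,\|P\Xi\|^2\max_iN'\mu_iu_{i1}^2 .$$

For $1\le t\le cx$, (F2) and Lemma 4 give the following with probability at least $1-Ce^{-t}$:
$$\mu_i\in[\tfrac12,2],\qquad\|\mathbf z\|^2\ge\frac n2,\qquad\|P\Xi\|^2\le\frac{C(n+r)}{N'},\qquad\max_iu_{i1}^2\le\frac{C(t+\log N)}r.$$
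Since $x\le\min(n,r)$, we get $(w^\top\tilde w)^2\le Ct(t+\log N)/x$. For $t>cx$ this bound is trivial. Integrating the tail proves (12).

**Step 2: Hermite expansion.** For $\alpha\in\mathbb N^n$, put $\zeta_\alpha=\prod_i\zeta_{\alpha_i}(Y_i)$ and $h_\alpha=\prod_ih_{\alpha_i}(z_i)$. Let $L=\sum_{1\le|\alpha|\le D}\zeta_\alpha h_\alpha$.

Condition on $U$, the responses, the unlabeled sample and $\mathbf X(I-\beta\beta^\top)$. These have the same joint law under both hypotheses, and $f$ becomes a polynomial of degree at most $D$ in $\mathbf z$. Expanding it in the $h_\alpha$ gives $\mathrm E_1f-\mathrm E_0f=\mathrm E_0(fL)$. Since $\mathrm E_0L=0$, it suffices to prove
$$\|\mathrm E_0(L\mid\text{data})\|_2\le C\delta. \tag{13}$$

As in Joshi et al. (2025), we pass to spherical harmonics; see Atkinson and Han (2012) for the identities used. The span of the $h_\alpha$ with $|\alpha|=t$ is the orthogonal sum of spaces $\mathcal V_{\ell j}$ with $\ell+2j=t$. The elements of $\mathcal V_{\ell j}$ have the form $\phi_{\ell j}(\|\mathbf z\|)H(w)$. Here $H$ is a spherical harmonic of degree $\ell$, and $\phi_{\ell j}$ is a fixed radial function with $\mathrm E\phi_{\ell j}^2=1$. Let $\Pi$ be the projection onto $\mathcal V_{\ell j}$ and put $L_{\ell j}=\Pi L$.

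The map $h_\alpha\mapsto y^\alpha/\sqrt{\alpha!}$ commutes with rotations. It is an isometry when the monomials are taken to be orthogonal with $\|y^\alpha\|^2=\alpha!$. It sends $\mathcal V_{\ell j}$ onto the polynomials $|y|^{2j}H(y)$ with $H$ homogeneous and harmonic of degree $\ell$.

In this inner product, multiplication by $|y|^2$ is adjoint to the Laplacian $\nabla^2$. Also
$$\nabla^2(|y|^{2j}H)=2j(2j+2\ell+n-2)|y|^{2j-2}H,$$
so $\||y|^{2j}H\|^2\ge j!(2n)^j\|H\|^2$. By duality and the multinomial expansion of $(\nabla^2)^j$,
$$\|\Pi h_\alpha\|^2\le\frac{\|(\nabla^2)^jy^\alpha\|^2}{\alpha!\,j!\,(2n)^j}=\frac{j!}{(2n)^j}\sum_{|\gamma|=j}\prod_i\binom{\alpha_i}{2\gamma_i}\binom{2\gamma_i}{\gamma_i}\le2^t\Big(\frac tn\Big)^j.$$

The coefficient $\zeta_\alpha$ vanishes unless every nonzero $\alpha_i$ is at least $s$. There are at most $2^tn^{t/s}$ such $\alpha$ with $|\alpha|=t$. The matrix $(\mathrm E\zeta_\alpha\zeta_{\alpha'})$ has operator norm at most one, because conditional expectation is a contraction. Hence
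$$\mathrm E_0L_{\ell j}^2\le4^tn^{t/s}(t/n)^j. \tag{14}$$

**Step 3: averaging over $\beta$.** The posterior law of $\beta$ given the predictors depends on $\mathbf X$ only through $\mathbf X^\top\mathbf X$. So the law of $(\mathbf z,\mathbf z')$ is invariant under simultaneous rotations of $\mathbb R^n$. Under $\mathbb P_0$ this pair is independent of the responses. The addition theorem gives
$$\|\mathrm E_0(L_{\ell j}\mid\text{data})\|_2^2=\mathrm E_0L_{\ell j}^2\cdot\mathrm E\{\phi_{\ell j}(\|\mathbf z\|)\,\phi_{\ell j}(\|\mathbf z'\|)\,\mathcal P_\ell(\rho)\}. \tag{15}$$
Here $\mathcal P_\ell(\rho)=\mathrm E_\upsilon(\rho+\mathrm i\sqrt{1-\rho^2}\,\upsilon)^\ell$ is the normalized Gegenbauer polynomial, and $\upsilon$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

Put $\Theta=C\sqrt{D(D+\log N)/x}$. Since $\|\upsilon\|_{2\ell}\le C\sqrt{\ell/n}$ and $x\le n$, (12) gives $\|\mathcal P_\ell(\rho)\|_2\le\Theta^\ell$. Also $(t/n)^j\le\Theta^{2j}$. For $H$ of unit norm on the sphere, (F3) gives $\|\phi_{\ell j}\|_4\le\|\phi_{\ell j}H\|_4\le3^{t/2}$.

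By Hölder's inequality and (14), the quantity (15) is at most $(12n^{1/s}\Theta)^t=(C\delta)^t$. Only degrees $t\ge s\ge3$ occur in $L$, so
$$\|\mathrm E_0(L\mid\text{data})\|_2\le\sum_{t\ge3}(t+1)(C\delta)^{t/2}\le C\delta .$$
This proves (13). ∎
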